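# An Estimator of Conditional Mutual Information and an Exact Criterion for Testing Conditional Independence in Regular Convex Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suzuki (2016) gave a penalized histogram estimator of mutual information that is eventually zero, with probability one, exactly when two variables are independent. He asked for a version with three variables. We construct one for the conditional mutual information $I(X,Y|Z)$ of i.i.d. data. The conditional laws of $X$ given $Z$ and of $Y$ given $Z$ are assumed to lie in known, pointwise separable classes $\mathcal F$ and $\mathcal G$, and the joint law is otherwise arbitrary. Suppose that, for every law of $Z$, the range of $Z$ can be cut into a part where $\mathcal F$ is totally bounded in $L^1$ and a part where $\mathcal G$ is. Then, with probability one, the estimator converges to $I(X,Y|Z)$ and is eventually zero if and only if $X$ and $Y$ are conditionally independent. A constant $Z$ gives the two-variable statement for all distributions. For regular classes (convex, with uniformly bounded densities, and suitably closed), the condition is also necessary: when it fails, there is a law of $Z$ for which no test is consistent even in probability.

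**Keywords:** conditional mutual information; conditional independence testing; strong consistency; minimum description length (MDL) principle; histogram; Glivenko–Cantelli class

## 1. Introduction

Mutual information vanishes precisely under independence, so an estimate of it suggests a test. Convergence of the estimate is not enough, however, because a sequence can tend to zero while remaining positive. The minimum description length (MDL) principle [1] offers a remedy: charge each histogram for its complexity, and report dependence only if some histogram pays for itself.

Suzuki [2] used this idea for variables that may be discrete or continuous. His estimator is the largest penalized empirical mutual information over nested histograms. His main theorem ([2], Theorem 3) states that, with probability one, it is zero for large sample sizes $n$ if and only if $X\perp\!\!\!\perp Y$. Other strongly consistent independence tests are due to Gretton and Györfi [3] and Gonzalez et al. [4].

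Learning a Bayesian network requires the same guarantee given a third variable $Z$, and this extension is left open in [2]. We therefore seek an estimator $J_n$ such that, with probability one,

$$J_n\to I(X,Y|Z),\qquad\text{and}\qquad J_n=0\iff X\perp\!\!\!\perp Y\mid Z\quad\text{for all large }n. \tag{1}$$

The conditional problem is harder. Györfi and Walk [5] proposed a partition test aimed at strong consistency. Shah and Peters [6] showed that, for continuous $Z$, a test whose level holds over the whole null has no power beyond that level. Boeken et al. [7] ruled out consistent finite-precision tests in the absence of restrictions. Positive results assume, for example, a known conditional law [8], smoothness [9], equicontinuity [7], or rates for two regression estimates [6]. The general criterion of Dembo and Peres [10] is topological, and its necessity part requires densities, which need not exist when the law of $Z$ is arbitrary.

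In this paper, we determine which assumptions on the two conditional laws make Equation (1) attainable. Let these laws belong to pointwise separable classes $\mathcal F$ and $\mathcal G$. Call the pair *complementary* if, for every law of $Z$, the range of $Z$ divides into a part where $\mathcal F$ is totally bounded in $L^1$ and a part where $\mathcal G$ is. We prove the following.

1. For a complementary pair, an explicit estimator satisfies Equation (1). It uses neither the division nor any convergence rate. The result extends to countable unions of such models.
2. For regular convex classes, defined in Section 2.2, complementarity is necessary. This remains true if we only ask for a test that is consistent in probability and that may use the law of $Z$.

For regular classes, the estimator thus succeeds for all laws of $Z$ whenever any method does. The two-variable guarantee of [2] is the case of a constant $Z$, where nothing has to be assumed. We are not aware of an earlier necessary and sufficient condition on the two classes.

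Several ingredients are borrowed. Minimizing a divergence over the null goes back to Hoeffding [11], and a related device underlies universal inference [12]. Appendix A adapts to two classes the argument of van Handel [13] for universal Glivenko–Cantelli classes, which builds on Rosenthal [14] and on Bourgain, Fremlin and Talagrand [15]. Appendix B is a gliding hump argument in the spirit of [10].

Section 2 introduces the models. Section 3 defines the estimator and proves the results, with two arguments deferred to the appendices. Section 4 applies the criterion, and Section 5 discusses its limits. All logarithms are binary.

## 2. Background

### 2.1. Conditional Mutual Information and Histograms

Let $X,Y,Z$ take values in standard Borel spaces $\mathcal X,\mathcal Y,\mathcal Z$ and have joint law $P$. We observe independent copies $(x_i,y_i,z_i)$, $1\le i\le n$, with $n\ge2$. Put

$$P^*(dx,dy,dz):=P_{X|Z}(dx|z)\,P_{Y|Z}(dy|z)\,P_Z(dz),\qquad I(X,Y|Z):=D(P\|P^*)\in[0,\infty],$$

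where $D$ is the Kullback–Leibler divergence. Then $I(X,Y|Z)=0$ if and only if $X\perp\!\!\!\perp Y\mid Z$.

For $u\ge1$, fix Borel partitions $\mathcal A_u,\mathcal B_u,\mathcal C_u$ of the three spaces, each with at most $2^u$ nonempty *cells*. They are nested in $u$ and generate the Borel σ-fields. Write $X_u,Y_u,Z_u$ for the quantized variables, and $I(p)$ for the mutual information of a distribution $p$ on $\mathcal A_u\times\mathcal B_u$. The function $I$ is continuous and $0\le I\le u$. We have

$$I(X_u,Y_u|Z)\uparrow I(X,Y|Z),\qquad \lim_{v\to\infty}I(X_u,Y_u|Z_v)=I(X_u,Y_u|Z). \tag{2}$$

The first relation holds because divergences on an increasing generating sequence of σ-fields increase to the full divergence [16]. The second follows from martingale convergence of the conditional law of $(X_u,Y_u)$ given $Z_v$.

### 2.2. Models

Let $\mathcal F$ and $\mathcal G$ be nonempty classes of probability kernels from $\mathcal Z$ to $\mathcal X$ and to $\mathcal Y$, respectively. The model $\mathcal M(\mathcal F,\mathcal G)$ consists of all $P$ for which $P_{X|Z}$ has a version in $\mathcal F$ and $P_{Y|Z}$ has a version in $\mathcal G$. It restricts neither $P_Z$ nor the coupling of $X$ and $Y$ given $Z$. For cells $a\subset\mathcal X$ and $b\subset\mathcal Y$, let

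$$\mathcal F_a:=\{f(a|\cdot):f\in\mathcal F\},\qquad \mathcal G_b:=\{g(b|\cdot):g\in\mathcal G\}.$$

A class is *separable* if it has a countable subclass that approximates each member arbitrarily well on any finite set of cells and points. The class of all kernels is separable. Indeed, choose a point in each cell of $\mathcal X$, and take the kernels that are constant on the cells of some $\mathcal C_v$ and whose values are finite rational mixtures of these points.

The next notion is needed only for necessity. We call $\mathcal F$ *regular* if it is convex, if $f(\cdot|z)\le M\nu$ for all $f$ and $z$ with a fixed constant $M$ and probability measure $\nu$, and if at least one of the following holds:

- **(R1)** For every probability measure $\mu$ on $\mathcal Z$, the densities of the members of $\mathcal F$ form a closed subset of $L^1(\nu\otimes\mu)$.
- **(R2)** $\mathcal F$ is closed under countable mixtures, and there are $f^\circ\in\mathcal F$ and $\eta>0$ such that $f^\circ+\eta(f-f')\in\mathcal F$ for all $f,f'\in\mathcal F$.

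The density bound is automatic when $\mathcal X$ is finite. Condition (R1) suits shape constraints, and (R2) suits balls in function spaces.

### 2.3. Splitting and Shattering

Let $\mu$ be a probability measure on $\mathcal Z$, and let $\mathcal H$ be a class of Borel functions $\mathcal Z\to[0,1]$. Write $\operatorname{osc}_Eh:=\sup_Eh-\inf_Eh$. A Borel set $A$ is *tame* for $\mathcal H$ if

$$\inf_\Pi\ \sup_{h\in\mathcal H}\ \sum_{E\in\Pi}\mu(E)\operatorname{osc}_Eh=0,$$

where $\Pi$ runs over the finite Borel partitions of $A$. Refining $\Pi$ cannot increase the sum. Null sets and Borel subsets of tame sets are tame. So are countable unions of tame sets: make the sets disjoint, partition the first few, and keep the small remainder as one piece.

We say that $\mu$ *splits* $(\mathcal F,\mathcal G)$ if there is a Borel set $A$ such that $A$ is tame for every $\mathcal F_a$ and $A^c$ is tame for every $\mathcal G_b$.

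We say that $\mathcal F$ and $\mathcal G$ *shatter a common Cantor set* if there are a Borel map $\zeta:\{0,1\}^{\mathbb N}\to\mathcal Z$, cells $a,b$, numbers $\alpha<\beta$ and $\alpha'<\beta'$, and kernels $f_j\in\mathcal F$, $g_j\in\mathcal G$ such that, for all $\sigma$ and $j$,

$$\begin{aligned}
\sigma_j=0&\implies f_j(a|\zeta(\sigma))\le\alpha\ \text{ and }\ g_j(b|\zeta(\sigma))\le\alpha',\\
\sigma_j=1&\implies f_j(a|\zeta(\sigma))\ge\beta\ \text{ and }\ g_j(b|\zeta(\sigma))\ge\beta'.
\end{aligned}$$

## 3. Estimation of Conditional Mutual Information

### 3.1. Proposed Estimator

Let $P_n$ be the empirical law of the sample. A candidate pair $(f,g)$, together with conditional independence, predicts the cell frequencies

$$Q_n^{f,g}(a\times b\times C):=\frac1n\sum_{i:\,z_i\in C}f(a|z_i)\,g(b|z_i).$$

Let $D_n^{(u)}(f,g)$ be the divergence $D(P_n\|Q_n^{f,g})$ computed on the $K_u:=|\mathcal A_u||\mathcal B_u||\mathcal C_u|$ cells of histogram $u$. Put $s:=\lceil0.5\log n\rceil$ and $\delta_n^{(u)}:=(K_u+3)\log(n+1)/n$. The estimator is

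$$J_n:=\inf_{f\in\mathcal F,\ g\in\mathcal G}\ \max\Big\{0,\ \max_{1\le u\le s}\big(D_n^{(u)}(f,g)-\delta_n^{(u)}\big)\Big\}. \tag{3}$$

Each candidate is thus confronted with the histogram that contradicts it most, and the best candidate is retained. The quantity minimized is a continuous $[0,\infty]$-valued function of finitely many values $f(a|z_i)$ and $g(b|z_i)$. For separable classes, the infimum can therefore be taken over countable subclasses, and $J_n$ is measurable.

Suppose that $\mathcal Z$ is a single point and the classes are unrestricted. The empirical marginals then minimize $D_n^{(u)}$ for all $u$ at once, and the minimum is the empirical mutual information $I_n^{(u)}$. Hence

$$J_n=\max\Big\{0,\max_{u\le s}\big(I_n^{(u)}-\delta_n^{(u)}\big)\Big\}.$$

This is the estimator of [2], with fixed bins in place of sample quantiles and a larger constant in the penalty. It can be computed from the cell labels in $O(n\log n)$ time.

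### 3.2. Properties

We establish three claims:

1. Splitting, total boundedness on two parts, and absence of shattering express the same condition.
2. Under this condition, Equation (1) holds.
3. For regular classes, no consistent test exists without it.

**Theorem 1.** *For separable $\mathcal F$ and $\mathcal G$, the following are equivalent.*

*(a) Every probability measure on $\mathcal Z$ splits $(\mathcal F,\mathcal G)$.*

*(b) For every probability measure $\mu$ on $\mathcal Z$, there is a Borel set $A$ such that each $\mathcal F_a$ is totally bounded in $L^1(\mu|_A)$ and each $\mathcal G_b$ is totally bounded in $L^1(\mu|_{A^c})$.*

*(c) $\mathcal F$ and $\mathcal G$ shatter no common Cantor set.*

A pair with these properties is called *complementary*.

**Proof.** On a tame set, all functions of the class are $L^1$-close to $[0,1]$-valued step functions on one finite partition. Thus (a) implies (b).

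Suppose that (c) fails. Let $\lambda$ be the fair coin-tossing measure and $\mu$ its image under $\zeta$. If $\mu(A)>0$, then for fixed $i$,

$$\int_A|f_i(a|\cdot)-f_j(a|\cdot)|\,d\mu\ \ge\ (\beta-\alpha)\,\lambda\big(\zeta^{-1}A\cap\{\sigma_i\ne\sigma_j\}\big)\ \xrightarrow[j\to\infty]{}\ \frac{(\beta-\alpha)\mu(A)}2.$$

The sequence therefore has no Cauchy subsequence in $L^1(\mu|_A)$. The same holds for $g_j(b|\cdot)$ on $A^c$ if $\mu(A^c)>0$, so (b) fails.

Finally, (c) implies (a) by Lemma A2 in Appendix A. □

The upper bound on $J_n$ needs no splitting.

**Lemma 1.** *Let the classes be separable, and let $P\in\mathcal M(\mathcal F,\mathcal G)$ satisfy $I(X,Y|Z)<\infty$. Put $\ell_n:=n^{-1}\sum_i\log\frac{dP}{dP^*}(x_i,y_i,z_i)$. Then*

$$\Pr\{J_n>\max(0,\ell_n)\}\le n^{-2}.$$

**Proof.** Let $f,g$ be the true kernels. Fix $u$, and abbreviate $Q_n^{f,g}$ to $Q$ and $D_n^{(u)}(f,g)$ to $D_n$.

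First draw the sample from $P^*$ and condition on $z^n=(z_1,\dots,z_n)$. The cells $w_i$ containing the observations are then independent, and their laws $Q_i$ have average $Q$. Let $t$ be a possible vector of cell frequencies, so that $t$ vanishes wherever $Q$ does. On the event that the frequencies equal $t$, we have $2^{nD_n}=\prod_it(w_i)/Q(w_i)$. By the inequality of arithmetic and geometric means,

$$E_{P^*}\Big[\prod_i\frac{t(w_i)}{Q(w_i)}\,\Big|\,z^n\Big]=\prod_i\sum_wQ_i(w)\frac{t(w)}{Q(w)}\le\Big(\sum_wQ(w)\frac{t(w)}{Q(w)}\Big)^n=1,$$

where the sums run over the cells with $Q(w)>0$. There are at most $(n+1)^{K_u}$ vectors $t$. A change of measure gives

$$E_P\,2^{n(D_n-\ell_n)}\le E_{P^*}2^{nD_n}\le(n+1)^{K_u}.$$

By Markov's inequality, $\Pr\{D_n-\delta_n^{(u)}>\ell_n\}\le(n+1)^{-3}$. Summing over $u\le s\le n$ proves the lemma. □

The lower bound needs splitting, but does not require $P$ to belong to the model. Let $\hat I_n(u,v)$ denote the value of $I(X_u,Y_u|Z_v)$ under $P_n$.

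**Lemma 2.** *Let the classes be separable, and let $P$ be any law such that $\mu:=P_Z$ splits $(\mathcal F,\mathcal G)$. For each $c<I(X,Y|Z)$, the probability $\Pr\{J_n\le c\}$ tends to zero exponentially fast.*

**Proof.** *Step 1: choice of constants.* By Equation (2), choose $u$ and $\gamma>0$ with $I(X_u,Y_u|Z)>c+4\gamma$. There is $\Lambda>0$ such that

$$D(p\|q)\ge I(p)-\gamma-\Lambda\|q-r\|_1 \tag{4}$$

for all distributions $p,q$ and all product distributions $r$ on $\mathcal A_u\times\mathcal B_u$.

To see this, note that $\{(p,q):D(p\|q)\le I(p)-\gamma\}$ is compact by lower semicontinuity. It contains no pair with $q$ a product, because $D(p\|q)\ge I(p)$ in that case. On this set, $q$ is therefore at distance at least some $\theta>0$ from all products, and $\Lambda=u/\theta$ works.

Put $\epsilon:=\gamma/(4^{u+1}\Lambda)$. Combining partitions of $A$ and $A^c$, we obtain a finite partition $\Pi$ of $\mathcal Z$ such that

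$$\sum_{E\in\Pi}\mu(E)\operatorname{osc}_Eh\,\operatorname{osc}_Eh'\le\epsilon \tag{5}$$

whenever $h\in\mathcal F_a$, $h'\in\mathcal G_b$, $a\in\mathcal A_u$ and $b\in\mathcal B_u$.

For $C\in\mathcal C_v$, let $\pi(C)$ be an element of $\Pi$ maximizing $\mu(C\cap E)$, and put $B:=\bigcup_C(C\setminus\pi(C))$. Martingale convergence gives $\mu(B)\to0$ as $v\to\infty$. Fix $v\ge u$ with $\mu(B)<\epsilon$ and $I(X_u,Y_u|Z_v)>c+4\gamma$.

*Step 2: a likely event.* Let $\mu_n$ be the empirical law of $z^n$. Consider the event that

$$\sum_{E\in\Pi}|\mu_n(E)-\mu(E)|\le\epsilon,\qquad\mu_n(B)\le2\epsilon,\qquad\hat I_n(u,v)>c+3\gamma. \tag{6}$$

It occurs whenever finitely many fixed frequencies are sufficiently close to their means. By Hoeffding's inequality, its complement has exponentially small probability. Assume from now on that it occurs.

*Step 3: every candidate predicts near independence within cells.* Fix any $(f,g)\in\mathcal F\times\mathcal G$. For $C\in\mathcal C_v$ with $\mu_n(C)>0$, let $p_C$ and $q_C$ be the conditional laws of $(X_u,Y_u)$ given $C$ under $P_n$ and $Q_n^{f,g}$. Let $r_C$ be the product of the marginals of $q_C$. With $h=f(a|\cdot)$ and $h'=g(b|\cdot)$,

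$$q_C(a,b)-r_C(a,b)=\frac12\iint\big(h(z)-h(z')\big)\big(h'(z)-h'(z')\big)\,\mu_n(dz|C)\,\mu_n(dz'|C).$$

Separating the case in which both points lie in $\pi(C)$ gives

$$\mu_n(C)\,|q_C(a,b)-r_C(a,b)|\le\mu_n(C\cap\pi(C))\operatorname{osc}_{\pi(C)}h\,\operatorname{osc}_{\pi(C)}h'+\mu_n(C\cap B).$$

By Equations (5) and (6), the sum over $C$ is at most $4\epsilon$. Summing also over $a$ and $b$, we get

$$\sum_C\mu_n(C)\|q_C-r_C\|_1\le4^{u+1}\epsilon=\gamma/\Lambda.$$

*Step 4: conclusion.* Both $P_n$ and $Q_n^{f,g}$ give $C$ the mass $\mu_n(C)$. Data processing and Equation (4) yield

$$D_n^{(v)}(f,g)\ge\sum_C\mu_n(C)D(p_C\|q_C)\ge\hat I_n(u,v)-2\gamma>c+\gamma$$

for every $(f,g)$. For large $n$ we have $v\le s$ and $\delta_n^{(v)}<\gamma$, so $J_n>c$. □

**Theorem 2.** *Let the classes be separable, let $P\in\mathcal M(\mathcal F,\mathcal G)$, and suppose that $P_Z$ splits $(\mathcal F,\mathcal G)$. Then $J_n$ satisfies Equation (1) with probability one. If $X\perp\!\!\!\perp Y\mid Z$, then $\Pr\{J_n>0\}\le n^{-2}$ for every $n\ge2$. Otherwise, $\Pr\{J_n=0\}$ tends to zero exponentially fast.*

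**Proof.** Write $I$ for $I(X,Y|Z)$. Lemma 2 and the Borel–Cantelli lemma give $\liminf J_n\ge I$ almost surely. If $I<\infty$, then $\ell_n\to I$ by the strong law of large numbers, and Lemma 1 gives $\limsup J_n\le I$ almost surely.

Under conditional independence, $\ell_n=0$, so Lemma 1 gives the first error bound. Otherwise, apply Lemma 2 with $c=0$. Both bounds are summable, which proves the second part of Equation (1). □

Parameters of a model, such as a smoothness exponent or a radius, are usually unknown. Consider therefore pairs $(\mathcal F_k,\mathcal G_k)$, $k\ge1$, with estimators $J_{n,k}$ given by Equation (3). Call $k\le n$ *admissible* if

$$J_{n,k}\ge\max_{u\le k}\hat I_n(u,s)-1/k.$$

Let $\tilde J_n$ be the smallest $J_{n,k}$ over admissible $k$, or zero if there is none.

**Theorem 3.** *Let all the classes be separable, let $P\in\bigcup_k\mathcal M(\mathcal F_k,\mathcal G_k)$, and suppose that $P_Z$ splits every pair. Then $\tilde J_n$ satisfies Equation (1) with probability one.*

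**Proof.** We first show that, for each $u$,

$$\hat I_n(u,s)\to I(X_u,Y_u|Z)\quad\text{almost surely}. \tag{7}$$

The table of $(X_u,Y_u,Z_s)$ has $K\le2\cdot4^u\sqrt n$ cells. By Hoeffding's inequality and a union bound over sets of cells, its empirical $L^1$ error $e_n$ exceeds $\epsilon$ with probability at most $2^Ke^{-n\epsilon^2/2}$. Hence $e_n\to0$ almost surely.

Extend $I$ to nonnegative arrays by $I(tp)=tI(p)$. By uniform continuity on the simplex, for each $\gamma>0$ there is $\Lambda$ such that $|I(p)-I(p')|\le\gamma\|p\|_1+\Lambda\|p-p'\|_1$. Summing over the cells of $\mathcal C_s$ gives

$$|\hat I_n(u,s)-I(X_u,Y_u|Z_s)|\le\gamma+\Lambda e_n.$$

Together with Equation (2), this proves Equation (7).

By Lemma 2, almost surely $\liminf_nJ_{n,k}\ge I(X,Y|Z)$ for every $k$. Each fixed $k$ is therefore eventually admissible. If $P$ lies in model $k_0$, then $0\le\tilde J_n\le J_{n,k_0}$ for large $n$, and Theorem 2 applies to $J_{n,k_0}$.

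For the lower bound, fix $u$. The finitely many indices $k\le u$ satisfy the bound just stated, and every admissible $k>u$ satisfies $J_{n,k}\ge\hat I_n(u,s)-1/u$. Thus $\liminf\tilde J_n\ge I(X_u,Y_u|Z)-1/u$. Letting $u\to\infty$ finishes the proof. □

A *test* is a sequence of measurable functions $T_n$ of the sample with values in $[0,1]$, read as rejection probabilities. It is *consistent* on a set of laws if $E_PT_n\to0$ for each conditionally independent $P$ in the set and $E_PT_n\to1$ for every other $P$ in it. Our main result is the following.

**Theorem 4.** *Let $(\mathcal F_k,\mathcal G_k)$ be finitely or countably many pairs of separable regular classes, and put $\mathcal M:=\bigcup_k\mathcal M(\mathcal F_k,\mathcal G_k)$. The following are equivalent.*

*(i) Some estimator satisfies Equation (1) with probability one for every $P\in\mathcal M$.*

*(ii) For every law $\mu$ on $\mathcal Z$, some test, possibly depending on $\mu$, is consistent on $\{P\in\mathcal M:P_Z=\mu\}$.*

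*(iii) Every pair $(\mathcal F_k,\mathcal G_k)$ is complementary.*

*When these hold, one can take $\tilde J_n$ in (i), or $J_n$ for a single pair. When they fail, there is a law $\mu$ with the following property. If a test has power tending to one against every conditionally dependent law in $\{P\in\mathcal M:P_Z=\mu\}$, then $\limsup_nE_PT_n=1$ for some conditionally independent law in that set.*

**Proof.** Theorems 1–3 show that (iii) implies (i); a finite list of pairs can be extended by repetition. Rejecting whenever the estimate is nonzero shows that (i) implies (ii). The last assertion, which shows that (ii) implies (iii), is proved in Appendix B. □

## 4. Application to Conditional Independence Tests

### 4.1. Discrete Conditioning Variables

Single points are tame for every class, so every discrete law of $Z$ splits every pair. With unrestricted classes, Theorem 2 therefore applies to all $P$ for which $Z$ is discrete, even if its support is infinite and unknown. For constant $Z$, it gives the guarantee of [2], the two error bounds, and convergence to $I(X,Y)\in[0,\infty]$ for every joint distribution.

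### 4.2. No Assumption on One Variable

**Corollary 1.** *Let $\mathcal F$ be separable and regular, let $\mathcal G$ contain all kernels, and let $\mathcal Y$ have at least two points. A consistent test on $\mathcal M(\mathcal F,\mathcal G)$ exists if and only if each $\mathcal F_a$ is totally bounded in $L^1(\mu)$ for every $\mu$. In that case, $J_n$ satisfies Equation (1) throughout the model.*

**Proof.** For sufficiency, take $A=\mathcal Z$ in Theorem 1(b) and apply Theorem 2.

If the condition fails, Theorem 1 applied to $(\mathcal F,\mathcal F)$ gives a shattering sequence $f_j$. Let $\mathcal G'$ be the separable regular class of all kernels supported on two given points $y_0,y_1$. Let $g_j(\cdot|z)$ be the point mass at $y_1$ if $f_j(a|z)>\alpha$, and at $y_0$ otherwise. Then $\mathcal F$ and $\mathcal G'$ shatter a common Cantor set, and Theorem 4 excludes a consistent test on this submodel. □

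Total boundedness for all $\mu$ is one of van Handel's characterizations of separable universal Glivenko–Cantelli classes [13].

For an example, let $X$ be binary. Suppose that $\Pr(X=1|Z=\cdot)$ belongs to a given separable Banach space of bounded Borel functions whose norm dominates a multiple of the supremum norm. A shattering sequence $h_j$ satisfies

$$\Big\|\sum_jt_jh_j\Big\|_\infty\ge\frac{\beta-\alpha}2\sum_j|t_j|$$

for finite sums, as one sees by evaluating at two opposite sign patterns. A bounded shattering sequence would thus span a copy of $\ell^1$. If the space contains no such copy, Theorems 1 and 3, applied to its balls, give Equation (1) with no assumption on $Y$ or $P_Z$. This covers all reflexive spaces of this kind, including separable reproducing kernel Hilbert spaces with bounded measurable kernels, even for infinite-dimensional $Z$.

### 4.3. Smoothness That Changes Sides

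Let $\mathcal Z=[0,1]^d$. Suppose that every point has a neighborhood on which at least one of the two kernels is Hölder continuous in total variation. We know neither which kernel it is, nor the neighborhoods, exponents or constants.

Index the models by a dyadic grid, an assignment of each cube to $X$ or $Y$, and an integer $k$. On each cube, require the assigned kernel to be Hölder with constant $k$ and exponent $1/k$, and leave the other kernel free. These classes are separable. Each pair is complementary, with $A$ the union of the cubes assigned to $X$. By compactness, the models cover all the laws just described. Theorem 3 therefore gives one estimator satisfying Equation (1) for all of them and every $P_Z$.

### 4.4. When Is Testing Impossible?

In this subsection, $X$ and $Y$ are binary, and we identify a kernel with its success probability.

*Continuous kernels.* The continuous functions $[0,1]\to[0,1]$ form a separable class satisfying (R2) with $f^\circ=\eta=1/2$. They shatter the middle-thirds Cantor set. Continuity of both kernels is therefore not enough for a consistent test.

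*Monotone kernels.* Let both classes consist of the coordinatewise nondecreasing Borel functions $[0,1]^d\to[0,1]$. Finite maxima of rational multiples of indicators of rational orthants show separability. Upper limits of almost everywhere convergent subsequences give (R1).

For $d=1$, any $\mu$ admits a finite partition into single points and intervals of mass at most $\epsilon$. The oscillations on the pieces sum to at most one, so the pair is complementary and Equation (1) holds for every $P_Z$.

For $d\ge2$, any $[0,1]$-valued Borel function on the slice $\sum_iz^{(i)}=1$ extends monotonically, by zero below the slice and one above it. The classes thus shatter a common Cantor set, and no test is consistent for all $P_Z$.

Theorem 2 nevertheless applies if $P_Z$ has a Lebesgue density $\rho$. A grid of $m^d$ cubes is covered by at most $dm^{d-1}$ diagonal chains, and the oscillations along each chain sum to at most one. Hence, for every $M$,

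$$\sum_EP_Z(E)\operatorname{osc}_Eh\le\frac{Md}m+\int(\rho-M)_+,$$

and the whole cube is tame.

## 5. Concluding Remarks

We extended the exact-zero property of [2] to conditional mutual information. For separable regular classes, we showed that complementarity is precisely the condition under which this is possible for all laws of $Z$.

Three limits remain. First, the law $\mu$ in the converse may be singular, and weaker conditions may suffice when $P_Z$ is restricted. Second, the converse needs some regularity: if $X$ is an arbitrary function of $Z$, conditional independence always holds, although the classes may shatter a common Cantor set. Third, the cost of the minimization in Equation (3) depends on the classes, and we claim $O(n\log n)$ time only in the two-variable case. Efficient versions for specific classes would be a natural next step toward structure learning.

## Appendix A. Construction of the Cantor Set

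For $r_0<r_1$, let $L_i$ be the open interval with center $r_i$ and radius $(r_1-r_0)/8$. Let $\mu(E)>0$. We say that $\mathcal H$ *oscillates on $E$ at levels $r_0,r_1$* if, for any finitely many Borel subsets of $E$ of positive measure, a single $h\in\mathcal H$ takes a value in $L_0$ and a value in $L_1$ on each of them. This property passes to subsets of $E$ of positive measure. The first lemma follows the weak compactness argument of [13].

**Lemma A1.** *If $A$ is not tame for $\mathcal H$, then $\mathcal H$ oscillates at some levels on a subset of $A$ of positive measure.*

**Proof.** There is $\epsilon>0$ such that every finite Borel partition $\Pi$ of $A$ admits $h_\Pi\in\mathcal H$ with $\sum_{E\in\Pi}\mu(E)\operatorname{osc}_Eh_\Pi>2\epsilon$. The pieces on which the oscillation exceeds $\epsilon$ have total mass greater than $\epsilon$.

Take a finite $\epsilon/20$-net $\Gamma$ of $[0,1]$. On each such piece, $h_\Pi$ visits both $L_0$ and $L_1$ for some $r_0<r_1$ in $\Gamma$. For some pair of levels, the union $W_\Pi$ of the pieces where this happens therefore has mass at least $\epsilon/|\Gamma|^2$.

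Partitions are directed by refinement, and there are finitely many pairs of levels. Hence one pair serves for a cofinal set of partitions. The corresponding net $1_{W_\Pi}$ has a weak cluster point $w$ in $L^2(\mu)$, with $0\le w\le1_A$ and $\int w\,d\mu>0$. Put $E:=A\cap\{w>0\}$.

Let $E_1,\dots,E_m\subset E$ have positive measure. Since $\int_{E_i}w\,d\mu>0$, there is a partition $\Pi$ in the net such that, for all $i$, the set $E_i$ is a union of its pieces and $\mu(W_\Pi\cap E_i)>0$. Each $E_i$ then contains a piece on which $h_\Pi$ visits both intervals. □

**Lemma A2.** *Let $\mathcal F$ and $\mathcal G$ be separable, and suppose that some $\mu$ does not split the pair. Then there are cells $a,b$, levels $r_0<r_1$ and $r_0'<r_1'$ with intervals $L_i$ and $L_i'$, a Borel map $\zeta:\{0,1\}^{\mathbb N}\to\mathcal Z$, and kernels $f_j\in\mathcal F$, $g_j\in\mathcal G$ such that*

$$f_j(a|\zeta(\sigma))\in L_{\sigma_j},\qquad g_j(b|\zeta(\sigma))\in L'_{\sigma_j}\qquad\text{for all }\sigma,j. \tag{8}$$

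*In particular, the classes shatter a common Cantor set.*

**Proof.** Countable unions of tame sets are tame. Each $\mathcal F_a$ therefore has a tame set $A_a$ of maximal measure, and each $\mathcal G_b$ has one, $B_b$. If $\mu(A_a\cup B_b)=1$ for all $a,b$, then $A=\bigcap_aA_a$ would give a splitting. Hence some $E_0:=(A_a\cup B_b)^c$ has positive measure. By maximality, no subset of $E_0$ of positive measure is tame for $\mathcal F_a$ or for $\mathcal G_b$.

Applying Lemma A1 twice, we obtain $E\subset E_0$ on which both $\mathcal F_a$ and $\mathcal G_b$ oscillate. The intervals are open, so the countable dense subclasses also oscillate on $E$. We use only these subclasses below.

Countably many Borel subsets of a standard Borel space can be made clopen in a Polish topology with the same Borel sets ([17], Section 13). Do this for $E$ and all the sets $\{f(a|\cdot)\in L_i\}$ and $\{g(b|\cdot)\in L_i'\}$, and fix a complete compatible metric. Let $S\subset E$ be the support of $\mu|_E$. Every nonempty relatively open subset of $S$ has positive measure.

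We construct nonempty relatively open sets $U_\tau\subset S$, indexed by finite binary words, starting from $U_\emptyset=S$. Suppose that they are given for the words of length $j-1$.

1. Choose $f_j$ such that all the sets $V_{\tau i}:=U_\tau\cap\{f_j(a|\cdot)\in L_i\}$, $i=0,1$, are nonempty. They are open, so they have positive measure.
2. Choose $g_j$ such that all the sets $V_{\tau i}\cap\{g_j(b|\cdot)\in L_i'\}$ are nonempty.
3. Choose a nonempty open $U_{\tau i}$ of diameter at most $2^{-j}$ whose closure lies in the set from the second step.

By completeness, the closures of the sets $U_{\sigma_1\cdots\sigma_j}$, $j\ge1$, meet in a single point $\zeta(\sigma)$. The map $\zeta$ is continuous and satisfies Equation (8). □

## Appendix B. Proof of Theorem 4 (Necessity)

Let $(\mathcal F,\mathcal G)$ be one of the pairs, and suppose that it is not complementary. Take the objects in Equation (8), and now let $\mu$ be the image of the fair coin-tossing measure under $\zeta$.

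Let $\nu,\nu'$ be the dominating measures of the two classes. We identify kernels with their densities and work in $L^2(\nu\otimes\nu'\otimes\mu)$, where $\rightharpoonup$ denotes weak convergence. All densities below are uniformly bounded.

*Step 1: the two oscillations are correlated.* Let $p_j(x,z)$ and $q_j(y,z)$ be the densities of $f_j$ and $g_j$. Along a subsequence,

$$p_j\rightharpoonup p,\qquad q_j\rightharpoonup q,\qquad(p_j-p)(q_j-q)\rightharpoonup\Delta.$$

We claim that $\Delta\ne0$. Put $h_j=f_j(a|\cdot)$ and $h_j'=g_j(b|\cdot)$, with weak limits $h$ and $h'$. By Equation (8), $\mu$-almost everywhere,

$$h_j=\frac{r_0+r_1}2+\frac{r_1-r_0}2(\xi_j+e_j),\qquad|e_j|\le\frac14,$$

where the $\xi_j$ are independent fair signs under $\mu$. Since $\xi_j\rightharpoonup0$, we have $e_j\rightharpoonup e$ with $|e|\le1/4$. Thus $h_j-h$ has the sign of $\xi_j$ and modulus at least $(r_1-r_0)/4$. The same holds for $h_j'-h'$, with the same signs and the primed levels. Consequently,

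$$\int_{a\times b\times\mathcal Z}\Delta=\lim_j\int(h_j-h)(h_j'-h')\,d\mu\ge\frac{(r_1-r_0)(r_1'-r_0')}{16}>0.$$

*Step 2: centering inside the classes.* We find $p^\circ\in\mathcal F$, $\eta>0$ and functions $\phi_j$ such that

$$p^\circ+\phi_j\in\mathcal F,\qquad\|\phi_j-\eta(p_j-p)\|_2\to0.$$

By Mazur's lemma, some finite convex combinations $\bar p_j$ of the $p_i$ converge to $p$ in norm. Under (R1), $p$ belongs to $\mathcal F$, and we take $p^\circ=p$, $\eta=1$ and $\phi_j=p_j-p$. Under (R2), we take $p^\circ$ and $\eta$ from that condition, and $\phi_j=\eta(p_j-\bar p_j)$.

Construct $q^\circ,\eta',\psi_j$ for $\mathcal G$ in the same way. Then

$$\phi_j\rightharpoonup0,\qquad\psi_j\rightharpoonup0,\qquad\phi_j\psi_j\rightharpoonup\eta\eta'\Delta\ne0. \tag{9}$$

*Step 3: deceiving the test at one sample size.* Let $T_n$ have power tending to one against every conditionally dependent law in $\mathcal M(\mathcal F,\mathcal G)$ with $P_Z=\mu$. Start from $p^{(0)}=p^\circ$, $q^{(0)}=q^\circ$ and $n_0=1$.

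At stage $k\ge1$, put $\epsilon_k:=2^{-k-1}/n_{k-1}$. By Equation (9), as $j\to\infty$,

$$\big(p^{(k-1)}+\epsilon_k\phi_j\big)\big(q^{(k-1)}+\epsilon_k\psi_j\big)\ \rightharpoonup\ R_k:=p^{(k-1)}q^{(k-1)}+\epsilon_k^2\,\eta\eta'\Delta. \tag{10}$$

By induction and $\sum_i\epsilon_i\le1/2$, the first factor on the left is a convex combination of $p^\circ$ and members $p^\circ+\phi_i$ of $\mathcal F$. Likewise, the second factor lies in $\mathcal G$. Thus $R_k$ is a probability density.

The $(X,Z)$ and $(Y,Z)$ marginals of $R_k$ are the weak limits $p^{(k-1)}$ and $q^{(k-1)}$. Hence $R_k$ belongs to the model, and it is conditionally dependent because $\Delta\ne0$. Choose $n_k>n_{k-1}$ with $E_{R_k}T_{n_k}>1-2^{-k}$.

The convergence in Equation (10) passes to $n_k$-fold tensor powers. Indeed, it holds against product functions, whose span is dense, and the powers are uniformly bounded. We can therefore choose $j_k$ such that, with

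$$p^{(k)}:=p^{(k-1)}+\epsilon_k\phi_{j_k},\qquad q^{(k)}:=q^{(k-1)}+\epsilon_k\psi_{j_k},$$

the law $P^{(k)}$ with density $p^{(k)}q^{(k)}$ satisfies $E_{P^{(k)}}T_{n_k}>1-2^{-k}$.

*Step 4: one law for all stages.* The limits $p^{(\infty)}$ and $q^{(\infty)}$ are countable mixtures of members of the classes. Under either (R1) or (R2), they belong to the classes up to null sets. The law $P^{(\infty)}$ with density $p^{(\infty)}q^{(\infty)}$ thus lies in the model, has $Z$-marginal $\mu$, and is conditionally independent.

Its total variation distance from $P^{(k)}$ is at most $2\sum_{i>k}\epsilon_i$. For samples of size $n_k$, the distance is at most $2n_k\sum_{i>k}\epsilon_i\le2^{-k}$. Hence

$$E_{P^{(\infty)}}T_{n_k}>1-2^{1-k}\qquad\text{for every }k,$$

and $\limsup_nE_{P^{(\infty)}}T_n=1$. □
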